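# Restricted Least Squares With Arbitrarily Many Restrictions: Choosing the Order in Dykstra's Algorithm

Claude

*Autonomous unpublished manuscript*

Dykstra's algorithm projects a point onto an intersection of finitely many convex sets by visiting them in turn. Here the sets form an arbitrary family of closed convex sets in a Hilbert space, with nonempty intersection. The basic step is kept, and the order of the visits is chosen adaptively. We give a condition on the order that ensures convergence and includes the cyclic theorem. We then give an explicit order whose error bounds involve neither the number of sets nor the dimension. If relaxing every restriction by $\eta$ lowers the optimal value by $O(\eta^\theta)$, $0<\theta<1$, the squared error after $n$ projections is $O(n^{-\theta/(2-\theta)})$. If the intersection has an interior point, it is $O(1/n)$. In the worst case no order improves on these rates. For $\theta=1$ our upper and lower bounds differ by a factor of order $\log^2 n$. The bounds count projections, not the work of searching for violated restrictions.

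KEY WORDS: Dykstra's algorithm; Projections; Infinitely many constraints; Greedy algorithms; Rates of convergence; Concave regression; Isotonic regression.

## 1. INTRODUCTION

The side conditions in a least squares problem are often very numerous. A partial order may impose one for every pair of observations, and a shape restriction on a fitted curve imposes one for every point of an interval.

Dykstra (1983, Theorem 3.1) showed that cyclic projections with corrections solve such a problem for $r<\infty$ closed convex cones in Euclidean space. Boyle and Dykstra (1986) treated closed convex sets in Hilbert space, and Hundal and Deutsch (1997) allowed infinitely many sets and noncyclic orders. Quantitative results have been given under various additional assumptions by Deutsch and Hundal (1994), Pang (2017), Necoara and Fercoq (2019), Wang and Pong (2023), and Pinto (2023). They concern finitely many sets, and their constants depend on $r$ or on the conditioning of the system. We know of no earlier rate for the algorithm that applies to an arbitrary family of convex sets.

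We obtain such rates by changing only the order of the visits, and we show that they are the best any order can guarantee, apart from a logarithmic factor in one case. The results are stated in Section 3, illustrated in Section 4, and proved in the Appendix.

## 2. NOTATION AND BACKGROUND MATERIAL

Let $H$ be a real Hilbert space with inner product $(x,y)$. Let $K_i$, $i\in S$, be closed convex sets, where $S$ is a nonempty index set of any cardinality. We assume throughout that $K=\bigcap_i K_i$ is nonempty. The projection $p=P(f\mid C)$ onto a nonempty closed convex set $C$ is characterized by $p\in C$ and

$$(f-p,\,h-p)\le 0\quad\text{for all } h\in C. \tag{2.1}$$

Given $g\in H$, we seek $g^*=P(g\mid K)$, and we write $V^*=\frac12\|g-g^*\|^2$.

The infeasibility of a point $f$ is $D(f)=\sup_i \operatorname{dist}(f,K_i)$. The difficulty of the problem will be measured by

$$\omega(\eta)=V^*-\min\{\tfrac12\|g-f\|^2;\ D(f)\le\eta\}, \tag{2.2}$$

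the amount saved when every restriction is relaxed by $\eta$. Lemma A.1 shows that $\omega(\eta)\to0$ as $\eta\to0$, with no constraint qualification.

To estimate $\omega$, expand the square and use (2.1). For any $f\in H$ and $\tilde f\in K$,

$$V^*-\tfrac12\|g-f\|^2\le(g-g^*,f-g^*)\le(g-g^*,f-\tilde f). \tag{2.3}$$

Thus $\omega(\eta)\le L\eta^\theta$ in each of two familiar situations.

(i) Suppose $\operatorname{dist}(f,K)\le\kappa D(f)^\theta$ whenever $\|g-f\|\le\|g-g^*\|$. Then we may take $L=\kappa\|g-g^*\|$.

(ii) Suppose there are Lagrange multipliers, so that $g-g^*=\sum v_i$ with $v_i$ an outward normal to $K_i$ at $g^*$ and $\sum\|v_i\|<\infty$. Then we may take $\theta=1$ and $L=\sum\|v_i\|$.

## 3. THE GENERAL ALGORITHM

The algorithm keeps a current point $x$ and, for each $i$, an increment $I_i$ and a point $z_i\in K_i$. At the start $x=g$, every $I_i$ is zero, and the $z_i$ are immaterial. A *visit* to $i$ is Dykstra's step, which replaces $x$, $I_i$, and $z_i$ by

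$$x'=P(x-I_i\mid K_i),\qquad I_i'=I_i+x'-x,\qquad z_i'=x'. \tag{3.1}$$

Let $g_n$ be the current point after $n$ visits. Only finitely many increments are nonzero at any time, and by (3.1) and (2.1),

$$x=g+\sum_i I_i,\qquad (I_i,f-z_i)\ge0\quad\text{for all } f\in K_i. \tag{3.2}$$

Define the *slacks* $\gamma_i$, their sum $\Gamma$, and the *value* $V$ by

$$\gamma_i=(I_i,x-z_i),\qquad \Gamma=\sum_i\gamma_i,\qquad V=\tfrac12\|g-x\|^2-\Gamma. \tag{3.3}$$

These are computed from stored quantities, without further projections. The value is the dual objective of Han (1988) and Gaffke and Mathar (1989). It starts at zero, never decreases, and never exceeds $V^*$. We call its increase at a visit the *gain* of that visit.

Let $\delta_n$ be the gain of the $n$th visit. Let $\bar\delta_n$ be the supremum of the gains that were available, over all $i\in S$, just before that visit.

**Theorem 3.1.** *If $\liminf n\bar\delta_n=0$, then $\|g_n-g^*\|\to0$. The condition holds in each of the following cases.*

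*(a) For some $p$, every index occurs in every $p$ consecutive visits.*

*(b) $\delta_n\ge\tau_n\bar\delta_n$ for all $n$, where $\tau_n\ge0$ and $\sum\tau_n/n=\infty$.*

Case (a) is known and contains the theorems of Dykstra and of Boyle and Dykstra. Case (b) puts no restriction on $S$. It covers, for instance, any order that always takes half of the best available gain.

When the $K_i$ are hyperplanes through the origin, taking the largest gain is the pure greedy algorithm, or matching pursuit. Its convergence is due to Jones (1987), and Temlyakov (2002) found the exact analogue of (b) for hyperplanes, which is a weaker condition than ours. Borodin and Kopecká (2023) studied greedy projections onto convex sets without increments. There norm convergence can fail without a symmetry assumption, and the limit need not be $g^*$.

Taking the largest gain can be slow. Even for hyperplanes with $\omega(\eta)\le L\eta$, the worst-case error decays only with an exponent of about $0.182$ (Klusowski and Siegel 2023). The following order does better.

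*The two-tolerance order.* Choose $\eta_0>0$ with $\eta_0\ge D(g)$; for cones, any positive $\eta_0\ge\|g\|$ will do. Put $\eta_j=2^{-j}\eta_0$, and proceed in stages $j=1,2,\ldots$. Let $\beta_j$ be the gain accumulated so far in stage $j$, divided by $\eta_j$. It is frozen when the stage ends. During stage $j$ let

$$u=\max\{\eta_0,\beta_1,\ldots,\beta_j\},$$

updated after every visit, and repeat the following.

1. If $\operatorname{dist}(x,K_i)>\eta_j$ for some $i$, visit any such $i$.
2. Otherwise, if $\Gamma>\eta_j u/4$, visit an index that maximizes $\gamma_i/\max\{\|I_i\|,\eta_j\}$ among those with $I_i\ne0$.
3. Otherwise, end the stage.

If only finitely many visits are ever made, we keep $g_n$ constant after the last one. The rule uses no knowledge of $\omega$. For the analysis, put

$$M_j=\max\{\eta_0,\ 4\omega(\eta_j)/\eta_j\},\qquad j\ge0.$$

**Theorem 3.2.** *Under the two-tolerance order, stages $1,\ldots,j$ are completed in at most*

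$$\frac{2^{10}}{\eta_j}\Big(\sum_{k=1}^j M_k^{1/2}\Big)^2 \tag{3.4}$$

*visits in all. From the end of stage $j$ onward,*

$$\|g_n-g^*\|^2\le\eta_jM_j=\max\{\eta_0\eta_j,\ 4\omega(\eta_j)\}. \tag{3.5}$$

*In particular, $\|g_n-g^*\|\to0$.*

To convert this to a rate, suppose that

$$\omega(\eta)\le L\eta^\theta\quad\text{for } 0<\eta\le\eta_0,\qquad L\ge\eta_0^{2-\theta}/4. \tag{3.6}$$

The second requirement can be met by enlarging $L$. It is automatic if $\eta_0=D(g)$, since then $\omega(\eta_0)=V^*\ge\eta_0^2/2$.

**Theorem 3.3.** *Under the two-tolerance order, the following hold for all $n\ge1$. The constant $C$ is absolute, and $C_\theta$ depends only on $\theta$.*

*(a) If (3.6) holds with $0<\theta<1$, then*

$$\|g_n-g^*\|^2\le C_\theta L^{2/(2-\theta)}n^{-\theta/(2-\theta)}.$$

*(b) If (3.6) holds with $\theta=1$, then*

$$\|g_n-g^*\|^2\le CL^2(1+\log_2n)^2/n.$$

*(c) If $K$ contains the ball with center $c$ and radius $R>0$, and $B=\|g-c\|^2/(2R)$, then*

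$$\|g_n-g^*\|^2\le C(\eta_0+B)^4/(\eta_0^2\,n).$$

The matching lower bounds already hold for finitely many cones in Euclidean space.

**Theorem 3.4.** *Let $n\ge1$.*

*(a) For every $L>0$ and $0<\theta\le1$, there is a problem with $2n$ halfspaces through the origin such that $\omega(\eta)\le L\eta^\theta$ for all $\eta$, and every order has*

$$\|g_n-g^*\|^2\ge\tfrac14L^{2/(2-\theta)}n^{-\theta/(2-\theta)}.$$

*(b) There is a problem with $4n+3$ halfspaces through the origin that satisfies the assumption of Theorem 3.3(c) with $B=2\sqrt2$ and $\|g\|=1$, and for which every order has $\|g_n-g^*\|^2\ge1/(4n+4)$.*

Thus one rule attains the best worst-case rate for all $\theta<1$ at once, and also when $K$ has an interior point. We have not been able to close the logarithmic gap in Theorem 3.3(b). The optimality is among bounds that are free of $r$ and of the dimension. For a fixed polyhedral problem, the linear rate of Deutsch and Hundal is eventually better.

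The closest precedent for our rule is the recursive greedy algorithm of Livshits (2006). It corresponds to the hyperplane case and attains the correct exponent there, and the idea of returning to earlier directions should be credited to it. For general convex sets an increment can also turn, so a visit may lengthen it even when its slack is positive. Identity (A.4) controls this effect.

Sonthalia and Gilbert (2020) also combine corrected projections with a search for violated restrictions, for finitely many linear inequalities. Comparable rates are known for Haugazeau's method, which uses a different step (see Pang 2015). Our results concern step (3.1) itself.

The search in step 1 need not be exact. Suppose it either finds a set at distance more than $\eta_j$ or certifies that $D(x)\le\kappa\eta_j$, where $\kappa\ge1$. Since $\omega(\kappa\eta)\le\kappa\omega(\eta)$ by Lemma A.1, the proof of Theorem 3.2 goes through with $\kappa\omega$ in place of $\omega$.

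## 4. EXAMPLES AND APPLICATIONS

Since redundant restrictions do not enter the bounds, it can pay to add them. In the first two examples $H=R^d$ with unit weights, $g\notin K$, and $\eta_0=D(g)$.

### 4.1 Concave Restrictions

Let $K$ consist of the vectors that are concave over design points $y_1<\cdots<y_d$. Dykstra (1983, Section 4.1) uses the $d-2$ consecutive triples. We use all triples $a<b<c$, with restrictions

$$x_b\ge\lambda x_a+(1-\lambda)x_c,\qquad\lambda=(y_c-y_b)/(y_c-y_a).$$

A visit still changes only three coordinates.

Let $\hat f$ be the least concave majorant of $f$, and let $t=\max_b(\hat f_b-f_b)$. Then $t$ is the largest violation of these inequalities. Their normals have lengths between $\sqrt{3/2}$ and $\sqrt2$, so $t/\sqrt2\le D(f)\le t\sqrt{2/3}$. The majorant therefore provides an inexact search with $\kappa=2/\sqrt3$.

The concave vector $\hat f-t/2$ differs from $f$ by at most $D(f)/\sqrt2$ in each coordinate. By (2.3),

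$$\omega(\eta)\le\frac{\eta}{\sqrt2}\sum_b|g_b-g_b^*|\le\eta\sqrt{d/2}\,\|g-g^*\|.$$

Theorem 3.3(b) now gives, for all data and all designs,

$$\|g_n-g^*\|^2\le C\,\frac{d\,(1+\log_2n)^2}{n}\,\|g-g^*\|^2. \tag{4.1}$$

Hence $O(d\log^2d)$ visits halve the initial error.

With consecutive triples alone, every order can require a multiple of $d^5$ visits. Take $y_b=b$ and $g_b=(b-(d+1)/2)^2$, and let $h$ be $g$ minus its mean. Then $h$ is orthogonal to affine functions and has sign pattern $+,-,+$. Subtracting from a concave $f$ its chord through the two sign changes shows that $(h,f)\le0$. So $g-g^*=h$, and $\|h\|^2=d(d^2-1)(d^2-4)/180$.

A step of length $s$ in a direction $(1,-2,1)$ changes $(x,h)$ by $2s/\sqrt6$. By (A.3) the squared step lengths sum to at most $\|h\|^2$, so

$$(g-g_n,h)\le2\sqrt{n/6}\,\|h\|.$$

If the error has been halved, the left side is at least $\|h\|^2/2$. This forces $n\ge d(d^2-1)(d^2-4)/480$.

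### 4.2 Order Restrictions

For a partial order on $d$ points, use the restrictions $x_a\le x_b$ for all comparable pairs $a\prec b$. If $D(f)\le\eta$, then $f_a\le f_b+\sqrt2\,\eta$ for each such pair. The vector

$$\tilde f_b=\max_{a\preceq b}f_a-\eta/\sqrt2$$

is isotonic and lies within $\eta/\sqrt2$ of $f$ in each coordinate. Thus (4.1) holds for every partial order, even though there may be as many as $d(d-1)/2$ restrictions.

### 4.3 A Continuum of Linear Restrictions

Let $K_t=\{x;\ (a_t,x)\le0\}$ with $\|a_t\|=1$, for $t$ in an arbitrary set. If some $c$ satisfies $(a_t,c)\le-R<0$ for all $t$, then Theorem 3.3(c) applies.

An example is polynomial regression of fixed degree, with a design of full rank, where the fit must be nonnegative on a compact interval. We may take $c$ to be the constant polynomial $1$. Step 1 is then a search in one variable, and the squared error is $O(1/n)$ without any discretization of the interval.

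## APPENDIX

**Lemma A.1.** *The function $\omega$ is nondecreasing, $\omega(\eta)/\eta$ is nonincreasing, and $\omega(\eta)\to0$ as $\eta\to0$.*

*Proof.* The sets $\{D\le\eta\}$ are closed and convex, increase with $\eta$, and intersect in $K$. This gives the first assertion. Let $f_\eta$ be the projection of $g$ onto $\{D\le\eta\}$. For $0<\lambda<1$, the point $(1-\lambda)g^*+\lambda f_\eta$ lies in $\{D\le\lambda\eta\}$. Convexity of the squared norm then gives $\omega(\lambda\eta)\ge\lambda\omega(\eta)$.

The $f_\eta$ are bounded, so they converge weakly along some sequence $\eta\to0$. The limit lies in every $\{D\le\eta\}$ and hence in $K$. By weak lower semicontinuity, $\liminf\frac12\|g-f_\eta\|^2\ge V^*$ along that sequence. Monotonicity completes the proof. ∎

**Lemma A.2.** *Put $E=V^*-V$. At any time, and for any $f\in H$,*

$$\tfrac12\|g-f\|^2-V=\tfrac12\|x-f\|^2+\sum_i(I_i,f-z_i), \tag{A.1}$$

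$$\tfrac12\|x-g^*\|^2\le E\le\omega(D(x))+\Gamma. \tag{A.2}$$

*A visit to $i$, with gain $\delta$ and step length $s=\|x'-x\|$, satisfies*

$$\delta=\min_{f\in K_i}\{\tfrac12\|f-x\|^2+(I_i,f-z_i)\}\ge\tfrac12s^2\ge\tfrac12\operatorname{dist}(x,K_i)^2, \tag{A.3}$$

$$\|I_i'\|^2-\|I_i\|^2=2(\delta-\gamma_i), \tag{A.4}$$

$$\gamma_i\le\delta-\tfrac12s^2+s\|I_i\|. \tag{A.5}$$

*Proof.* Since $x-g=\sum I_i$,

$$\tfrac12\|g-f\|^2=\tfrac12\|g-x\|^2+\sum_i(I_i,f-x)+\tfrac12\|x-f\|^2.$$

Subtracting $V$ gives (A.1). Taking $f=g^*$ and using (3.2) gives the first half of (A.2). The second half follows from $\frac12\|g-x\|^2\ge V^*-\omega(D(x))$.

Now apply (A.1) with $f=x'$ before and after the visit, and subtract. The terms for the other indices cancel, leaving

$$\delta=\tfrac12s^2+(I_i,x'-z_i).$$

The expression in braces in (A.3) differs from $\frac12\|f-(x-I_i)\|^2$ by a constant, so it is minimized at $x'$. Together with (3.2), this proves (A.3). Subtracting $\gamma_i$ gives

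$$\delta-\gamma_i=\tfrac12s^2+(I_i,x'-x).$$

This is (A.4), because $I_i'=I_i+x'-x$. It also yields (A.5), by the Cauchy–Schwarz inequality. ∎

In particular, $E$ is nonnegative and nonincreasing, and $\sum\delta_n\le V^*$.

*Proof of Theorem 3.1.* As in Gaffke and Mathar (1989), it suffices to show that $E\to0$ along a subsequence. Consider the state just before the $n$th visit. By (A.3), $D(x)\le(2\bar\delta_n)^{1/2}$. Fewer than $n$ increments are nonzero, and

$$\sum_i\|I_i\|\le\sum_{k<n}(2\delta_k)^{1/2}\le(2nV^*)^{1/2}.$$

By (A.5), $\gamma_i\le\bar\delta_n+(2\bar\delta_n)^{1/2}\|I_i\|$. Summing over the nonzero increments and using (A.2), we obtain

$$E\le\omega\big((2\bar\delta_n)^{1/2}\big)+n\bar\delta_n+2(n\bar\delta_nV^*)^{1/2}.$$

The right side tends to zero along any subsequence on which $n\bar\delta_n\to0$. Hence $E\to0$, and $g_n\to g^*$ by (A.2).

In case (b), $\sum(\tau_n/n)(n\bar\delta_n)\le V^*$, which forces $\liminf n\bar\delta_n=0$.

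For case (a), hold $I_i$ and $z_i$ fixed. By (A.3) and (3.2), $(2\delta)^{1/2}$ is an infimum of functions $(\|f-x\|^2+c_f)^{1/2}$ with constants $c_f\ge0$. It is therefore Lipschitz in $x$ with constant 1. Compare the gain available at $i$ before visit $n$ with the gain at the next actual visit to $i$. Since the intervening steps have lengths at most $(2\delta_k)^{1/2}$,

$$(2\bar\delta_n)^{1/2}\le\sum_{k=n}^{n+p-1}(2\delta_k)^{1/2}.$$

Thus $\sum\bar\delta_n\le p^2V^*<\infty$, and again $\liminf n\bar\delta_n=0$. ∎

The next lemma is the key to the rates. During stage $j$, write

$$\eta=\eta_j,\qquad\psi_i=\max\{\|I_i\|,\eta\},\qquad b=\sum_{I_i\ne0}\psi_i.$$

**Lemma A.3.** *Throughout stage $j$ of the two-tolerance order,*

$$b\le2\sum_{k=1}^j\beta_k. \tag{A.6}$$

*With $b$ and $u$ evaluated just before it, every visit of the stage has gain*

$$\delta\ge\frac{\eta^2}{2\max\{1,\,4b/u\}^2}. \tag{A.7}$$

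*Proof.* Initially $b=0$, and halving $\eta$ cannot increase $b$. For (A.6) it therefore suffices to show that each visit increases $b$ by at most $2\delta/\eta$.

A visit made in step 1 has $s>\eta$. If $I_i=0$, it adds a term equal to $s$. Otherwise it increases the existing term by at most $s$. In both cases the increase is at most $s\le s^2/\eta\le2\delta/\eta$.

A visit made in step 2 has $I_i\ne0$ and

$$\gamma_i/\psi_i\ge\Gamma/b>\eta u/(4b)>0. \tag{A.8}$$

If its term increases from $\psi_i$ to $\psi_i'$, then $\psi_i'=\|I_i'\|$. By (A.4), $\psi_i'^2-\psi_i^2\le2\delta$. Since $\psi_i'+\psi_i\ge2\eta$, the increase is at most $\delta/\eta$. This proves (A.6).

For (A.7), put $\rho=(2\delta)^{1/2}\ge s$. There is nothing to prove if $\rho>\eta$, and this includes every visit made in step 1. Otherwise $s\le\rho\le\psi_i$. The function $t\psi_i-t^2/2$ increases on $[0,\psi_i]$, so (A.5) gives

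$$\gamma_i\le\tfrac12\rho^2+(s\psi_i-\tfrac12s^2)\le\rho\psi_i.$$

By (A.8), $\rho\ge\eta u/(4b)$. ∎

*Proof of Theorem 3.2.* By Lemma A.1, $M_j$ is nondecreasing. Regard the initial state as the end of stage 0. We show by induction that stage $j$ ends, and that at its end

$$u\le M_j,\qquad E\le\eta_jM_j/2. \tag{A.9}$$

For $j=0$ this follows from (A.2), because $u=\eta_0$, $D(g)\le\eta_0$, and $\Gamma=0$.

Let $j\ge1$. The gain during stage $j$ cannot exceed the value of $E$ at its start, which is at most $\eta_jM_{j-1}$. Hence $\beta_k\le M_k$ for all $k\le j$, and $u\le M_j$, throughout the stage.

To count the visits of the stage, define

$$F(y)=\sum_{k=1}^j\min\{1,\ 2M_k/y\},\qquad y>0.$$

Consider one visit. Let $q$, $b$, and $u$ be the values of $\beta_j$, $b$, and $u$ just before it, and put

$$h=\frac{\eta}{2\max\{1,4b/u\}^2}.$$

By (A.7) the visit increases $\beta_j$ by at least $h$. The intervals $(q,q+h)$ belonging to different visits are therefore disjoint and lie in $(0,M_j)$.

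Let $y$ lie in this interval. Since $q\le u$ and $h\le\eta\le u$, we have $y\le2u$. Consequently

$$\beta_k/u\le\min\{1,\ M_k/u\}\le\min\{1,\ 2M_k/y\},$$

and (A.6) gives $4b/u\le8F(y)$. Also $F(y)\ge1$, from the term $k=j$. Thus $F(y)^2\ge\eta/(128h)$, and

$$\int_q^{q+h}F(y)^2\,dy\ge\eta/128.$$

On the other hand, $\int_0^\infty\min\{1,2M/y\}^2\,dy=4M$. Minkowski's inequality then gives

$$\int_0^\infty F(y)^2\,dy\le4\Big(\sum_{k=1}^jM_k^{1/2}\Big)^2.$$

So stage $j$ contains at most $2^9\eta_j^{-1}(\sum_{k\le j}M_k^{1/2})^2$ visits. In particular, it ends.

At its end, $D(x)\le\eta_j$ and $\Gamma\le\eta_ju/4$. By (A.2),

$$E\le\omega(\eta_j)+\eta_jM_j/4\le\eta_jM_j/2,$$

which completes the induction.

Adding the counts and using $\sum_{k\le j}\eta_k^{-1}\le2\eta_j^{-1}$ gives (3.4). The bound (3.5) follows from (A.9), (A.2), and the monotonicity of $E$. Finally, $\eta_jM_j\to0$ by Lemma A.1, so $E\to0$ and $g_n\to g^*$. ∎

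*Proof of Theorem 3.3.* If all stages are completed within $n$ visits, then $g_n=g^*$ by (3.5). Otherwise let $j\ge0$ be the last stage completed within $n$ visits. Then $\|g_n-g^*\|^2\le\eta_jM_j$, and $n$ is less than the number of visits in stages $1,\ldots,j+1$. Note also that (3.6) implies $M_k\le4L\eta_k^{\theta-1}$ for all $k$.

(a) The sum in (3.4) is dominated by a geometric series, so $n\le C_\theta'L\eta_j^{\theta-2}$. Solve for $\eta_j$ and substitute in $\eta_jM_j\le4L\eta_j^\theta$.

(b) Here $M_k\le4L$, so (3.4) gives $n\le2^{13}(j+1)^2L/\eta_j$. If $2^j\le n$, it follows that

$$\eta_j\le2^{13}L(1+\log_2n)^2/n.$$

If $2^j>n$, the same bound holds because $\eta_j<\eta_0/n\le4L/n$. Now use $\eta_jM_j\le4L\eta_j$.

(c) When $I_i\ne0$, apply (3.2) to $f=c-RI_i/\|I_i\|$ to get $(I_i,c-z_i)\ge R\|I_i\|$. Since $V\ge0$, (A.1) with $f=c$ shows that at all times

$$\sum_i\|I_i\|\le B.$$

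If $D(f)\le\eta$, then (3.2), applied to $P(f\mid K_i)$, gives $(I_i,f-z_i)\ge-\eta\|I_i\|$. By (A.1), $\frac12\|g-f\|^2\ge V-B\eta$. We showed above that $V\to V^*$, so $\omega(\eta)\le B\eta$. Hence $M_k\le M=\max\{\eta_0,4B\}$ for all $k$.

Every index with a nonzero increment has been visited in step 1. Such a visit in stage $l$ gains at least $\eta_l^2/2$, so that stage has contained at most $2\beta_l/\eta_l\le2u/\eta_l$ of them. During stage $k$ there are therefore at most $4u/\eta_k$ nonzero increments. It follows that $b\le B+4u$, and so

$$4b/u\le Q=16+4B/\eta_0.$$

Stage $k$ gains at most $M\eta_k$ in all, so by (A.7) it contains at most $2MQ^2/\eta_k$ visits. Summing over $k\le j+1$ gives $n\le8MQ^2/\eta_j$. Therefore

$$\|g_n-g^*\|^2\le8M^2Q^2/n,$$

which implies the stated bound. ∎

*Proof of Theorem 3.4.* (a) In $R^{2n}$, take $K_i=\{x;\ x_i\le0\}$ and $g=(a,\ldots,a)$, where $2na^{2-\theta}=L$. Then $g^*=0$ and

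$$\omega(\eta)=n\{a^2-(a-\eta)_+^2\}\le2na\min\{a,\eta\}\le L\eta^\theta.$$

A visit changes only one coordinate. Hence

$$\|g_n\|^2\ge na^2=2^{-2/(2-\theta)}L^{2/(2-\theta)}n^{-\theta/(2-\theta)},$$

and the first factor is at least $\frac14$.

(b) Let $r=4n+3$, and let $e_0,\ldots,e_r$ be the standard basis of $R^{r+1}$. Take $g=e_0$ and $K_i=\{x;\ x_0+x_i\le0\}$ for $1\le i\le r$. The ball with center $-e_0$ and radius $1/\sqrt2$ lies in $K$, which gives $B=2\sqrt2$.

The point $(e_0-\sum_1^re_i)/(r+1)$ meets every restriction with equality. Moreover, $g$ minus this point is $\sum_1^r(e_0+e_i)/(r+1)$. By (2.1) the point is $g^*$, and so $\|g^*\|=\frac12(n+1)^{-1/2}$.

Let $T$ be the set of indices used in the first $n$ visits, and put $v=e_0-\sum_{i\in T}e_i$. Each increment $I_i$ with $i\in T$ is a multiple of $e_0+e_i$ and is thus orthogonal to $v$. Hence $(v,g_n)=1$. Since $\|v\|^2\le n+1$, we have $\|g_n\|\ge(n+1)^{-1/2}$, and the triangle inequality gives $\|g_n-g^*\|\ge\frac12(n+1)^{-1/2}$. ∎

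## REFERENCES

BORODIN, P.A., and KOPECKÁ, E. (2023), "Convergence of Remote Projections Onto Convex Sets," arXiv:2312.17574.

BOYLE, J.P., and DYKSTRA, R.L. (1986), "A Method for Finding Projections Onto the Intersection of Convex Sets in Hilbert Spaces," in *Advances in Order Restricted Statistical Inference*, New York: Springer, 28–47.

DEUTSCH, F., and HUNDAL, H. (1994), "The Rate of Convergence of Dykstra's Cyclic Projections Algorithm: The Polyhedral Case," *Numerical Functional Analysis and Optimization*, 15, 537–565.

DYKSTRA, R.L. (1983), "An Algorithm for Restricted Least Squares Regression," *Journal of the American Statistical Association*, 78, 837–842.

GAFFKE, N., and MATHAR, R. (1989), "A Cyclic Projection Algorithm via Duality," *Metrika*, 36, 29–54.

HAN, S.-P. (1988), "A Successive Projection Method," *Mathematical Programming*, 40, 1–14.

HUNDAL, H., and DEUTSCH, F. (1997), "Two Generalizations of Dykstra's Cyclic Projections Algorithm," *Mathematical Programming*, 77, 335–355.

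JONES, L.K. (1987), "On a Conjecture of Huber Concerning the Convergence of Projection Pursuit Regression," *Annals of Statistics*, 15, 880–882.

KLUSOWSKI, J.M., and SIEGEL, J.W. (2023), "Sharp Convergence Rates for Matching Pursuit," arXiv:2307.07679.

LIVSHITS, E.D. (2006), "On the Recursive Greedy Algorithm," *Izvestiya: Mathematics*, 70, 87–108.

NECOARA, I., and FERCOQ, O. (2019), "Linear Convergence of Dual Coordinate Descent on Non-Polyhedral Convex Problems," arXiv:1911.06014.

PANG, C.H.J. (2015), "First Order Constrained Optimization Algorithms With Feasibility Updates," arXiv:1506.08247.

——— (2017), "Dykstra Splitting and an Approximate Proximal Point Algorithm for Minimizing the Sum of Convex Functions," arXiv:1709.09499.

PINTO, P. (2023), "On the Finitary Content of Dykstra's Cyclic Projections Algorithm," arXiv:2306.09791.

SONTHALIA, R., and GILBERT, A.C. (2020), "Project and Forget: Solving Large-Scale Metric Constrained Problems," arXiv:2005.03853.

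TEMLYAKOV, V.N. (2002), "A Criterion for Convergence of Weak Greedy Algorithms," *Advances in Computational Mathematics*, 17, 269–280.

WANG, X., and PONG, T.K. (2023), "Convergence Rate Analysis of a Dykstra-Type Projection Algorithm," arXiv:2301.03026.
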